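# A Sharp Dimension-Free Bound on the Bias of Pseudo-Huber Losses in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The training targets of a diffusion model have large variance at intermediate noise levels. A cheap way to damp them is to replace the squared error by $(\|e\|^2+c^2)^{1-a}$ with $0<a<1$, a family that contains the pseudo-Huber loss. The minimizer is then no longer the posterior mean, so target variance turns into bias. The standard estimate of the resulting KL error can grow linearly with the dimension $d$. We determine the true worst-case order, for the population minimizer run in an exactly initialized and exactly simulated reverse SDE. If the total variance of the data is at most $\kappa c^2$, the KL error is $O(\min\{\kappa,\kappa^a\})$ in every dimension and over every noise range. A matching construction shows that this is optimal for every $\kappa$, up to a factor depending only on $a$. For the unsquared Euclidean norm, the error is bounded in terms of the cube root of the normalized target variance, and is $O(d^{1/3})$ per octave of noise. The coordinatewise $\ell_1$ loss can instead cost $\Omega(d)$. For bounded data and $c>0$, dimension-free bounds also hold for reference-batch targets. The main tool is a log-determinant inequality that limits how far adaptive reweighting can steer a diffusion process.

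## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) learn to predict a clean example from a noisy one. Xu, Tong and Jaakkola (2023) observed that the regression target is highly variable in an intermediate range of noise, where many clean examples explain the same input. Their *stable target field* (STF) averages the target over a reference batch.

A second remedy needs no reference batch: give large residuals less weight. Pseudo-Huber losses and related adaptive weights are used in diffusion, flow and consistency training (Khrapov et al., 2024; Lee et al., 2024; Song and Dhariwal, 2024; Geng et al., 2025). They change the role of target variance. Under the squared loss, variance slows optimization and leaves the minimizer unchanged. Under a robust loss it moves the minimizer, and more data or training cannot undo this. How much of the target variance ends up as error in the generated distribution?

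At a single input, the minimizer can move by a constant fraction of the standard deviation of the target. Integrating this estimate over noise levels bounds the KL error by the integrated target variance. That quantity is a mutual information and can be proportional to $d$.

We show that, for losses of pseudo-Huber type in the Euclidean norm, these displacements cannot add up in that way. The weights they induce lie in a fixed ball of a reproducing kernel Hilbert space. Each time such a weight displaces the denoiser, a bounded potential decreases in expectation. The potential does not depend on how the weight was chosen, and its range does not depend on the dimension.

All our results concern the reverse SDE without initialization or discretization error. Our contributions are as follows. **(1)** We prove that adaptive reweighting by squares of unit-norm kernel functions costs at most $4(M-1)$ nats if the average weight is at least $1/M$ (Section 4). **(2)** We show that the worst-case error of the population minimizer, over data of total variance at most $\kappa c^2$, has exact order $\min\{\kappa,\kappa^a\}$ (Sections 5.1 and 6). **(3)** We bound the error by a fractional power of the target variance for slowly varying scales $c$, including $c=0$ (Section 5.2). **(4)** We extend dimension-free control to STF targets on bounded data, for every reference batch size (Section 5.3).

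## 2 Background on diffusion models

Let $X\sim p$ take values in $\mathbb R^d$, with $\mathbb E\|X\|^2<\infty$. Let $Y_\sigma=X+\sigma G$, where $G$ is an independent standard Gaussian, and write $p_\sigma$ for its law. The squared loss is minimized by
$$m(y,\sigma)=\mathbb E[X\mid Y_\sigma=y],$$
and the score of $p_\sigma$ is $(m-y)/\sigma^2$.

In the variables $s=\sigma^{-2}$ and $\xi=sy$, the reverse SDE with denoiser $D$ is
$$d\xi_s=D(\xi_s/s,\;s^{-1/2})\,ds+dB_s. \tag{1}$$
Fix $0<\sigma_{\min}<\sigma_{\max}<\infty$. We start (1) from $y\sim p_{\sigma_{\max}}$ and let $q$ be the law of $y$ at $\sigma_{\min}$. The error that we study is
$$\operatorname{Bias}(D)=\mathrm{KL}(p_{\sigma_{\min}}\,\|\,q).$$
For a measurable denoiser of at most linear growth, Girsanov's theorem gives
$$\operatorname{Bias}(D)\le\int_{\sigma_{\min}}^{\sigma_{\max}}\mathbb E\|D(Y_\sigma,\sigma)-m(Y_\sigma,\sigma)\|^2\,\frac{d\sigma}{\sigma^3}. \tag{2}$$

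Xu et al. (2023) measure the variability of denoising score matching (DSM) targets by their average trace-of-covariance. We use this quantity and its normalized version:
$$V_{\rm DSM}(\sigma)=\sigma^{-4}\,\mathbb E\|X-m(Y_\sigma,\sigma)\|^2,\qquad h(\sigma)=\sigma^2V_{\rm DSM}(\sigma).$$
The function $\sigma^4V_{\rm DSM}(\sigma)$ is nondecreasing and is at most $\operatorname{Tr}\operatorname{Cov}(X)$. Also $h(\sigma)\le d$.

## 3 Understanding the minimizer of a robust loss

Fix $0<a<1$. Throughout, $C_a$ denotes a positive constant depending only on $a$. For $c\ge0$ and $b>0$, define
$$\rho_c(e)=(\|e\|^2+c^2)^{1-a},\qquad w_b(e)=(1+\|e\|^2/b^2)^{-a}.$$
The choice $a=1/2$ is the pseudo-Huber loss, up to an additive constant. With $a=1/2$ and $c=0$ it is the unsquared norm, whose minimizer is the geometric median.

Let $D^*(y,\sigma)$ be any measurable choice of a global minimizer of
$$z\mapsto\mathbb E[\rho_c(X-z)\mid Y_\sigma=y].$$
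For $c>0$, stationarity says that $D^*$ is a self-normalized weighted average:
$$D^*=\frac{\mathbb E[w_c(X-D^*)\,X\mid Y_\sigma=y]}{\mathbb E[w_c(X-D^*)\mid Y_\sigma=y]}. \tag{3}$$
The following lemma gives an approximate version of (3) at every larger scale. We will apply it to conditional distributions.

**Lemma 1.** *Let $X$ have mean $m$ and total variance $r^2<\infty$, and let $D$ minimize $\mathbb E\rho_c(X-z)$. Put*
$$\beta_b(z)=\frac{\operatorname{Cov}(w_b(X-z),X)}{\mathbb E\,w_b(X-z)}.$$
*Then, for every $b>0$ with $b\ge c$,*
$$\text{(i)}\quad\|D-m-\beta_b(D)\|^2\le\frac{b^2-c^2}{1-a},\qquad\qquad\text{(ii)}\quad\|D-m\|^2\le\frac{36\,r^2}{1-a}.$$

The proof is in Appendix B.1. Combining (ii) with (2) gives the baseline estimate
$$\operatorname{Bias}(D^*)\le C_a\int_{\sigma_{\min}}^{\sigma_{\max}}h(\sigma)\,\frac{d\sigma}{\sigma}. \tag{4}$$
The integral equals $I(X;Y_{\sigma_{\min}})-I(X;Y_{\sigma_{\max}})$ (Guo et al., 2005).

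The order of (ii) cannot be improved. For two atoms of masses $2/3$ and $1/3$, the geometric median has $\|D-m\|^2=r^2/2$. Moreover, linear growth in $d$ does occur when a robust loss is applied to each coordinate separately.

**Proposition 1.** *There are a fixed noise range and a constant $\gamma>0$ such that, for every $d$ and $p=\mathrm{Bernoulli}(1/3)^{\otimes d}$, the minimizer of the loss $\|e\|_1$ has bias at least $\gamma d$.*

The proof is in Appendix B.2. Any improvement of (4) must therefore use the geometry of the loss and the way the posterior evolves with the noise level.

## 4 Treating the loss as an adaptive reweighting

Suppose first that the weight in (3) were a fixed function of $X$ with values in $[1/M,1]$. The sampler would then be a Doob transform of the true process, and its bias would be at most $\log M$. The difficulty is that the weight is centered at the current prediction, so it can favor different examples at different times.

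We allow the weight to be chosen arbitrarily at every input. Let $k$ be a continuous positive-definite kernel on $\mathbb R^d$ with $k(x,x)=1$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS).

**Theorem 1.** *Let $M\ge1$. For each $(y,\sigma)$, choose measurably a function $f=f_{y,\sigma}$ with $\|f\|_{\mathcal H}\le1$ and $\mathbb E[f(X)^2\mid Y_\sigma=y]\ge1/M$. Set*
$$D(y,\sigma)=\frac{\mathbb E[f(X)^2X\mid Y_\sigma=y]}{\mathbb E[f(X)^2\mid Y_\sigma=y]}.$$
*Then $\operatorname{Bias}(D)\le4(M-1)$. Moreover, for every measurable set $A$ and integer $j\ge1$,*
$$q(A)\le2^j\,p_{\sigma_{\min}}(A)+\left(1-\tfrac14e^{-8M}\right)^j. \tag{5}$$

We defer the proof to Appendix B.3. Its idea is to follow the posterior second-moment operator $\Theta_s$ of the kernel features. This operator is a martingale of trace one, so $\log\det(I+M\Theta_s)$ is a supermartingale with values in $[0,M]$. Its expected rate of decrease dominates a constant multiple of $\|D-m\|^2$ for all admissible $f$ at once. Inequality (5) says that sufficiently rare events under the data remain rare under the model, uniformly in the dimension.

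The kernel
$$k_b(x,z)=(1+\|x-z\|^2/b^2)^{-a/2}$$
is a mixture of Gaussian kernels, so it is positive definite in every dimension. The function $k_c(\cdot,D^*)$ has unit norm, and its square is the weight in (3). For data of diameter $R$, Theorem 1 therefore covers every solution of (3), with $M=(1+R^2/c^2)^a$. This particular consequence holds for all $a>0$, including the logarithmic loss at $a=1$.

Theorem 1 also applies to networks that have not reached the optimum.

**Corollary 1.** *Let $0<a<1$ and $c>0$. Suppose that all outputs of a measurable denoiser $\hat D$ are within distance $R$ of every point in the support of $p$. Put $M=(1+R^2/c^2)^a$ and define the normalized excess risk*
$$\mathcal E=\frac{c^{2a}}{1-a}\int_{\sigma_{\min}}^{\sigma_{\max}}\mathbb E\big[\rho_c(X-\hat D)-\rho_c(X-D^*)\big]\frac{d\sigma}{\sigma^3}.$$
*Then $\operatorname{Bias}(\hat D)\le8(M-1)+2M\mathcal E$.*

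## 5 Analysis

We first remove the boundedness assumption and identify the worst-case order (Section 5.1). We then allow the scale $c$ to vary or vanish (Section 5.2), and add a reference batch (Section 5.3).

### 5.1 The exact order of the bias

**Theorem 2.** *Let $0<a<1$, let $c>0$ be constant, and let $p$ have a finite second moment. Put*
$$\kappa=\frac{\sigma_{\max}^4V_{\rm DSM}(\sigma_{\max})}{c^2}\le\frac{\operatorname{Tr}\operatorname{Cov}(X)}{c^2}.$$
*Then $\operatorname{Bias}(D^*)\le C_a\min\{\kappa,\kappa^a\}$.*

**Theorem 3.** *For every $0<a<1$, $c>0$ and $\kappa>0$, there are a dimension, a noise range and a finitely supported $p$ with $\operatorname{Tr}\operatorname{Cov}(X)\le\kappa c^2$ such that every choice of $D^*$ satisfies*
$$\operatorname{Bias}(D^*)\ge C_a^{-1}\min\{\kappa,\kappa^a\}.$$

We defer the proofs to Appendices B.4 and B.5. Theorem 2 places no condition on the dimension, the noise range, the number of modes or the smoothness of the score. For data in $[-1,1]^d$, the pseudo-Huber loss with $c=\gamma\sqrt d$ costs $O(\min\{\gamma^{-2},\gamma^{-1}\})$ nats for the whole sample. The bias tends to zero with $\kappa$. For large $\kappa$ it need not be small, but it still does not grow with $d$.

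### 5.2 Scale schedules and the unsquared norm

Applying the loss to noise predictions amounts to taking $c$ proportional to $\sigma$. Call a measurable schedule $c(\sigma)\ge0$ *regular* if $c(\sigma)\le4c(\sigma')$ whenever $1/2\le\sigma/\sigma'\le2$. Constant schedules, linear schedules and $c\equiv0$ are regular.

**Theorem 4.** *Let $0<a<1$, let $p$ have a finite second moment, and let $c(\sigma)$ be regular. Put $\kappa(\sigma)=\sigma^4V_{\rm DSM}(\sigma)/c(\sigma)^2$, with value $\infty$ if $c(\sigma)=0$. Then*
$$\operatorname{Bias}(D^*)\le C_a\int_{\sigma_{\min}}^{2\sigma_{\max}}\min\Big\{h(\sigma),\;h(\sigma)^{\frac a{1+a}},\;\kappa(\sigma),\;\kappa(\sigma)^a\Big\}\frac{d\sigma}{\sigma}.$$

We defer the proof to Appendix B.6. Compared with (4), large target variance now enters only through a fractional power. For the geometric median,
$$\operatorname{Bias}(D^*)\le C\,d^{1/3}\log(2\sigma_{\max}/\sigma_{\min}).$$
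On a fixed noise range, its error per coordinate therefore tends to zero uniformly over finite-variance data. Proposition 1 shows that this fails for the coordinatewise median. We do not know whether the exponent $a/(1+a)$ is optimal.

### 5.3 Reference batches

Draw $X_1,\dots,X_n$ independently from $p$, and let $y$ be a noisy version of $X=X_1$. In denoiser form, the STF target is
$$T=\frac{\sum_iX_i\exp(-\|y-X_i\|^2/2\sigma^2)}{\sum_i\exp(-\|y-X_i\|^2/2\sigma^2)}.$$
This is the conditional mean of $X$ given $y$ and the unordered batch. Hence $\mathbb E[T\mid Y_\sigma]=m$ exactly; see Yang et al. (2026) for an equivalent construction. Its variance is $V_{\rm STF}(\sigma)=\sigma^{-4}\mathbb E\|T-m\|^2$.

**Theorem 5.** *Let $0<a<1$, and let $D_n^*$ be a measurable minimizer of $\mathbb E[\rho_c(T-z)\mid Y_\sigma=y]$. For every $n\ge1$,*
$$\operatorname{Bias}(D_n^*)\le\frac{36}{1-a}\int_{\sigma_{\min}}^{\sigma_{\max}}\sigma^2V_{\rm STF}(\sigma)\,\frac{d\sigma}\sigma.$$
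*If $c>0$ is constant and the support of $p$ has diameter at most $R$, then, with $\kappa$ as in Theorem 2,*
$$\operatorname{Bias}(D_n^*)\le9\,(1+R^2/c^2)^{2a}\,\kappa.$$

We defer the proof to Appendix B.7. The first bound gives a sense in which stable targets improve the converged model: removing the variance also removes the bias of the robust loss. The second bound holds even when the batch is too small to remove much variance.

## 6 A worst-case distribution

The distribution behind Theorem 3 is a message of random length. Take $c=1$. Fix $J\ge1$ and positive probabilities $p_0,\dots,p_J$, and let $K$ have this distribution. For a large parameter $L$, put
$$N_j=\lceil\exp(L^{2j+1})\rceil,\qquad\epsilon_i=L^{-i-1}.$$
The vector $X$ has two kinds of coordinates.

- For $1\le j\le J$, *block* $j$ lies in $\mathbb R^{N_j}$. It is an independent uniformly random standard basis vector if $j\le K$, and is zero otherwise.
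- For $0\le i\le J$, *flag* $i$ is the scalar $\epsilon_i\mathbf 1\{K=i\}$.

We use $\sigma_{\max}=1$ and $\sigma_{\min}=L^{-J-3/2}$. Given an output $y$, let $\hat K(y)$ be the smallest $i$ whose flag exceeds $\epsilon_i/2$, or $J$ if there is none. On data, $\hat K(Y_{\sigma_{\min}})=K$ with probability tending to one.

As the noise decreases, the sampler resolves flag $0$, block $1$, flag $1$, block $2$, and so on. When it decides whether to stop at length $i$, a message of length $j\ge i$ is at squared distance about $j-i$ from the prediction. The loss therefore favors stopping. Once the next block is resolved, the prediction moves and the same preference applies again.

**Proposition 2.** *As $L\to\infty$, for any choice of minimizers $D^*$,*
$$q(\hat K\ge i)\longrightarrow\prod_{j<i}(1-\theta_j),\qquad\text{where}\quad\theta_i=\frac{p_i}{\sum_{j\ge i}p_j(1+j-i)^{-a}}.$$

For uniform $K$, every $\theta_i$ is at least $(1-a)(J+1)^{a-1}$. The data have mean length $J/2$, while generated messages have limiting mean length $O(J^{1-a})$.

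## 7 Related work

**Variance of training targets.** Xu et al. (2023) introduced the variance curve and the reference-batch target used here. Niedoba et al. (2024) select references by nearest-neighbor search, and Yang et al. (2026) treat general flow matching. These works analyze the variance of score or velocity estimators. We analyze the distribution generated when that variance passes through a nonlinear loss.

**Robust losses.** Under regularity conditions, the losses that always elicit the conditional mean are the Bregman divergences (Banerjee et al., 2005), so some bias is expected. Saharia et al. (2022) report lower sample diversity with $\ell_1$ training. Khrapov et al. (2024) and Li and Dong (2026) study robust diffusion losses under contamination. The scaling $c\propto\sqrt d$ comes from consistency training (Song and Dhariwal, 2024). Minsker and Strawn (2024) compare the mean and geometric median of a single distribution under additional assumptions. We are not aware of an earlier dimension-free bound on the generation bias of these losses, or of a matching lower bound.

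**Localization and potentials.** Equation (1) is the stochastic localization form of diffusion sampling (Eldan, 2013; Montanari, 2023). Log-determinants appear in localization (Eldan, 2020) and as information gain in kernel bandits (Srinivas et al., 2010). Bach (2023) studies distributions through trace-one kernel covariance operators. Our main lemma applies a log-determinant to the posterior version of this operator. Lemma 1 uses the classical majorization step of iteratively reweighted least squares. The argument for (5) is standard in the theory of BMO martingales (Kazamaki, 1994). Large codebooks that stay hidden until a critical noise level also underlie the sampling lower bound of Xun and Price (2026).

## 8 Conclusion

For losses of pseudo-Huber type, the worst-case generation bias is determined, up to constants, by the ratio of the data variance to the squared scale of the loss. The upper bound follows from a potential that controls all adaptive kernel weights at once. The lower bound arises from a repeated preference for ending a sample early.

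Our results cover denoiser regression and the reverse SDE. They do not cover ODE sampling, consistency objectives or hard clipping. The constants are not optimized, and the lower bound uses a very large dimension and a wide noise range. The optimal exponent for the geometric median on a fixed noise range remains open.

# Appendix

## A Notation and standard facts

Let $\xi_s=sX+W_s$, where $W$ is an independent Brownian motion, and let $\mathcal F_s$ be the filtration of $\xi$. Write $\mathbb E_s$ and $\operatorname{Cov}_s$ for conditional expectation and covariance. The posterior given $\mathcal F_s$ is the posterior given $Y_\sigma=\xi_s/s$, with $\sigma=s^{-1/2}$. Put
$$m_s=\mathbb E_sX,\qquad r_s^2=\mathbb E_s\|X-m_s\|^2,\qquad s_0=\sigma_{\max}^{-2},\qquad S=\sigma_{\min}^{-2}.$$
The process $r_s^2$ is a nonnegative supermartingale, continuous for $s>0$, and $\mathbb Er_s^2=\sigma^4V_{\rm DSM}(\sigma)$.

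By the filtering equation (Fujisaki et al., 1972), $B_s=\xi_s-\int_0^sm_u\,du$ is an $\mathcal F_s$-Brownian motion, and for bounded measurable $g$,
$$d\,\mathbb E_sg(X)=\langle\operatorname{Cov}_s(g(X),X),dB_s\rangle. \tag{6}$$

Write $D_s$ for a denoiser evaluated along $\xi$. Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law of the path that follows $\mathbb P$ up to $s_0$ and follows (1) afterwards.

Conditioning on $Y_\sigma=y$ reweights $p$ by a decreasing function of $\|x-y\|$. Thus
$$\mathbb E[\|X-y\|^2\mid Y_\sigma=y]\le\mathbb E\|X-y\|^2,$$
and the posterior mean and standard deviation grow at most linearly in $y$. Every denoiser below is bounded or satisfies $\|D_s-m_s\|\le Cr_s$, so it also has at most linear growth.

For such drifts, (1) has a unique weak solution and Girsanov's theorem applies (Karatzas and Shreve, 1991, Sections 3.5 and 5.3). The two path laws are equivalent and have a continuous density process. For a stopping time $\tau\in[s_0,S]$, the KL divergence of $\mathbb P$ from $\mathbb Q$, conditional on $\mathcal F_\tau$, is
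$$\frac12\,\mathbb E\Big[\int_\tau^S\|D_s-m_s\|^2ds\;\Big|\;\mathcal F_\tau\Big]. \tag{7}$$
Data processing gives (2).

## B Proofs

### B.1 Proof for Lemma 1

Write $F_b(z)=\mathbb E\rho_b(X-z)$ and $U_b(z)=\mathbb E(\|X-z\|^2+b^2)^{-a}$. Let $z^+=m+\beta_b(z)$ be the weighted mean. Concavity of $u\mapsto(u+b^2)^{1-a}$ gives
$$
\begin{aligned}
F_b(z)-F_b(z^+)&\ge(1-a)\,\mathbb E\,\frac{\|X-z\|^2-\|X-z^+\|^2}{(\|X-z\|^2+b^2)^a}\\
&=(1-a)\,U_b(z)\,\|z-z^+\|^2.
\end{aligned}\tag{8}
$$

For $b\ge c$ we have $(u+c^2)^{1-a}\ge(u+c^2)(u+b^2)^{-a}$. Hence
$$F_b(D)-F_c(D)\le(b^2-c^2)\,U_b(D).$$
Also $F_b(D^+)\ge F_c(D^+)\ge F_c(D)$. Taking $z=D$ in (8) proves (i).

For (ii), let $\delta=\|D-m\|$. We may assume $\delta>r$, so that $\mathbb E\|X-D\|^2\le2\delta^2$. Take $b^2=c^2+(1-a)\delta^2/4$. By Cauchy–Schwarz, $w_b\le1$ and Jensen's inequality,
$$\|\beta_b(D)\|^2\le\frac{r^2}{\mathbb Ew_b(X-D)}\le r^2\Big(1+\frac{2\delta^2}{b^2}\Big)^a\le\frac{9r^2}{1-a}.$$
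Part (i) gives $\delta\le\delta/2+3r/\sqrt{1-a}$, which proves (ii). ∎

### B.2 Proof for Proposition 1

The minimizer is the coordinatewise posterior median. Both $p_{\sigma_{\min}}$ and $q$ are product measures, so it suffices to show that the bias is positive for $d=1$.

Under $\mathbb Q$, after time $s_0$, the posterior log-odds $\lambda_s=\xi_s-s/2-\log2$ satisfy
$$d\lambda_s=\tfrac12\operatorname{sgn}(\lambda_s)\,ds+dB_s.$$
Started at $-\log2$, this process reaches zero with probability $1/2$. From zero, it tends to $+\infty$ or $-\infty$ with equal probability. Therefore $q(y>1/2)\to1/4$ as $s_0\to0$ and $S\to\infty$, whereas $p_{\sigma_{\min}}(y>1/2)\to1/3$. Any sufficiently wide fixed range works. ∎

### B.3 Proof for Theorem 1 and Corollary 1

**Lemma 2.** *Let $f_s$ be a progressively measurable process in the unit ball of $\mathcal H$. Let $\tau\in[s_0,S]$ be a stopping time, let $g$ be an $\mathcal F_\tau$-measurable element of the unit ball, and let $\pi>0$. Then*
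$$\mathbb E\left[\int_\tau^S\frac{\|\operatorname{Cov}_s(f_s(X)^2,X)\|^2}{(\mathbb E_sf_s(X)^2)^2}\,\mathbf 1\{\mathbb E_sf_s(X)^2\ge\pi\}\,ds\;\middle|\;\mathcal F_\tau\right]\le\frac8\pi\big(1-\mathbb E_\tau g(X)^2\big).$$

*Proof.* **Step 1: Compute the drift of the potential.**

The space $\mathcal H$ is separable. Take an orthonormal basis $(e_l)$ and put $\varphi(x)=(e_1(x),\dots,e_N(x))^\top$. As $N$ increases, $\|\varphi(x)\|^2$ increases to $k(x,x)=1$. Define
$$\Theta_s=\mathbb E_s[\varphi(X)\varphi(X)^\top],\qquad R_s=(\pi I+\Theta_s)^{-1},\qquad\Psi_s=\log\det(I+\Theta_s/\pi).$$
By (6), $d\Theta_s=\sum_{i=1}^dG_{s,i}\,dB_{s,i}$, where $G_{s,i}=\operatorname{Cov}_s(\varphi\varphi^\top,X_i)$ and $X_i$ is the $i$th coordinate. The martingale $\Theta$ is bounded, as is the gradient of the potential. Itô's formula therefore gives
$$\frac12\,\mathbb E\Big[\int_\tau^S\sum_i\|R_s^{1/2}G_{s,i}R_s^{1/2}\|_F^2\,ds\;\Big|\;\mathcal F_\tau\Big]=\Psi_\tau-\mathbb E_\tau\Psi_S. \tag{9}$$

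**Step 2: Bound every weight by this drift.**

Let $v$ contain the first $N$ coefficients of $f_s$, and put $f_s^N=v^\top\varphi$. For each $i$,
$$|v^\top G_{s,i}v|\le\|R_s^{1/2}G_{s,i}R_s^{1/2}\|_F\;v^\top(\pi I+\Theta_s)v.$$
Since $\|v\|\le1$, squaring and summing gives
$$\frac{\|\operatorname{Cov}_s(f_s^N(X)^2,X)\|^2}{(\pi+\mathbb E_sf_s^N(X)^2)^2}\le\sum_i\|R_s^{1/2}G_{s,i}R_s^{1/2}\|_F^2. \tag{10}$$

**Step 3: Bound the total decrease.**

The eigenvalues of $\Theta_\tau$ sum to at most one. The largest is at least $\mathbb E_\tau g^N(X)^2$, where $g^N$ is the truncation of $g$. Apply $\log(1+t)\le t$ to the other eigenvalues to obtain
$$\Psi_\tau\le\log(1+1/\pi)+\frac{1-\mathbb E_\tau g^N(X)^2}{\pi}.$$
In the other direction, $\Psi_S\ge\log(1+\operatorname{Tr}\Theta_S/\pi)$, and $\operatorname{Tr}\Theta_S$ increases to one with $N$.

The truncations $f_s^N$ and $g^N$ are bounded by one and converge pointwise. Dominated convergence and Fatou's lemma, applied to (9) and (10), give
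$$\mathbb E\left[\int_\tau^S\frac{\|\operatorname{Cov}_s(f_s(X)^2,X)\|^2}{(\pi+\mathbb E_sf_s(X)^2)^2}\,ds\;\middle|\;\mathcal F_\tau\right]\le\frac2\pi\big(1-\mathbb E_\tau g(X)^2\big).$$
When $\mathbb E_sf_s(X)^2\ge\pi$, removing $\pi$ from the denominator costs at most a factor of four. ∎

*Proof of Theorem 1.* We have $D_s-m_s=\operatorname{Cov}_s(f_s^2,X)/\mathbb E_sf_s^2$, whose norm is at most $\sqrt M\,r_s$. Lemma 2 with $\pi=1/M$ and $g=f_\tau$ gives
$$\mathbb E\Big[\int_\tau^S\|D_s-m_s\|^2ds\;\Big|\;\mathcal F_\tau\Big]\le8(M-1). \tag{11}$$
The first claim follows from (7).

For the second, let $\tau_j$ be the first time the density process of $\mathbb Q$ with respect to $\mathbb P$ reaches $2^j$, with $\tau_0=s_0$. On $\{\tau_j\le S\}$, the maximal inequality gives $\mathbb P(\tau_{j+1}>S\mid\mathcal F_{\tau_j})\ge1/2$. By (7), (11) and data processing for this event,
$$4M\ge\tfrac12\log\frac1{\mathbb Q(\tau_{j+1}>S\mid\mathcal F_{\tau_j})}-\log2.$$
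The conditional $\mathbb Q$-probability is thus at least $e^{-8M}/4$. On $\{\tau_j>S\}$ the density is at most $2^j$. Iterating, we obtain for every event $A$ of the path
$$\mathbb Q(A)\le2^j\,\mathbb P(A)+\left(1-\tfrac14e^{-8M}\right)^j. \tag{12}$$
This implies (5). ∎

*Proof of Corollary 1.* Let $\hat D^+=m+\beta_c(\hat D)$, computed under the posterior. This denoiser has the form in Theorem 1, with $f=k_c(\cdot,\hat D)$. Hence (11) applies to $\hat D^+$.

By (8), $U_c(\hat D)\ge c^{-2a}/M$ and $F_c(\hat D^+)\ge F_c(D^*)$,
$$\mathbb E\int_{s_0}^S\|\hat D_s-\hat D_s^+\|^2ds\le2M\mathcal E.$$
Now use $\frac12\|\hat D-m\|^2\le\|\hat D-\hat D^+\|^2+\|\hat D^+-m\|^2$ in (7). ∎

### B.4 Proof for Theorem 2

The next lemma permits some variation in the scale, which we also need for Theorem 4. In it, $\beta$ is computed under the posterior at time $s$.

**Lemma 3.** *Let $D_s$ be a minimizer for any loss scale $c(s)\ge0$. Suppose $b(s)\in[b_0,4b_0]$ on $[s',s'']\subset[s_0,S]$, where $b_0>0$. Put $\kappa=\mathbb Er_{s'}^2/b_0^2$. Then*
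$$\mathbb E\int_{s'}^{s''}\|\beta_{b(s)}(D_s)\|^2\,ds\le C_a\min\{\kappa,\kappa^a\}.$$

*Proof.* **Step 1: Put all weights in one space.**

The formula
$$b^{-a}k_b(x,z)=\frac1{\Gamma(a/2)}\int_0^\infty e^{-t\|x-z\|^2}e^{-tb^2}t^{a/2-1}\,dt$$
shows that $(b/b_0)^ak_{b_0}-k_b$ is positive definite for $b\ge b_0$. Aronszajn's inclusion theorem (1950) states that if $\lambda k-k'$ is positive definite, then $\mathcal H(k')\subset\mathcal H(k)$ and $\|f\|_k^2\le\lambda\|f\|_{k'}^2$. Consequently
$$f_s=\tfrac12k_{b(s)}(\cdot,D_s)$$
lies in the unit ball of $\mathcal H(k_{b_0})$. Moreover, $\beta_{b(s)}(D_s)=\operatorname{Cov}_s(f_s^2,X)/\mathbb E_sf_s^2$.

Put $A=37/(1-a)$. Lemma 1(ii) gives $\mathbb E_s\|X-D_s\|^2\le Ar_s^2$. By Jensen's inequality,
$$\mathbb E_sf_s(X)^2\ge\tfrac14(1+Ar_s^2/b_0^2)^{-a}. \tag{13}$$

**Step 2: Stop when the posterior variance doubles.**

Set $\tau_0=s'$. For $j\ge1$, let $\tau_j$ be the first time in $[s',s'']$ at which $r_s^2\ge2^{j-1}(1+\kappa)b_0^2$, or $s''$ if there is none. By continuity, $\tau_j=s''$ for all large $j$, almost surely. The supermartingale maximal inequality gives
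$$\mathbb P(\tau_j<s'')\le2^{1-j}\frac\kappa{1+\kappa}\qquad(j\ge1).$$
On $(\tau_j,\tau_{j+1})$, inequality (13) gives
$$\mathbb E_sf_s(X)^2\ge\pi_j:=\tfrac14\big(2^{j+1}A(1+\kappa)\big)^{-a}.$$

**Step 3: Sum the contributions.**

For $j\ge1$, apply Lemma 2 at $\tau_j$ with $\pi=\pi_j$ and $g=0$, on the event $\{\tau_j<s''\}$. For $j=0$, use $g=k_{b_0}(\cdot,m_{s'})$. Jensen's inequality gives
$$\mathbb E[1-g(X)^2]\le1-(1+\kappa)^{-a}\le\frac\kappa{1+\kappa}.$$
The expected integral is therefore at most
$$\sum_{j\ge0}\frac8{\pi_j}\,2^{1-j}\frac\kappa{1+\kappa}=\frac{64(2A)^a}{1-2^{a-1}}\cdot\frac{\kappa}{(1+\kappa)^{1-a}}\le C_a\min\{\kappa,\kappa^a\}.\qquad∎$$

*Proof of Theorem 2.* Lemma 1(i) with $b=c$ gives $D_s^*-m_s=\beta_c(D_s^*)$. Apply Lemma 3 on $[s_0,S]$ with $b(s)=b_0=c$, and use (7). ∎

### B.5 Proof for Proposition 2 and Theorem 3

*Proof of Proposition 2.* Keep $J$ and $(p_i)$ fixed and let $L\to\infty$. Write $\mu_s$ for the posterior. Let $\nu_s$ be its normalized reweighting by $w_1(\cdot-D_s^*)$.

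**Step 1: Transfer rare events from $\mathbb P$ to $\mathbb Q$.**

By (3), $D_s^*$ is the mean of $\nu_s$, so it lies in the convex hull of the support. The squared diameter of the support is at most $2J+2$. All weights are therefore at least $1/M$, where $M=(2J+3)^a$ does not depend on $L$. In particular, $\nu_s\le M\mu_s$.

Inequality (12) now applies. Any sequence of path events whose $\mathbb P$-probability tends to zero also has $\mathbb Q$-probability tending to zero, with a modulus independent of $L$.

**Step 2: Describe the posterior while flag $i$ is resolved.**

Let $\eta_i(s)$ be the coordinate of $\xi_s$ belonging to flag $i$. Define its log-likelihood ratio in rescaled time by
$$\lambda_i(u)=\epsilon_i\,\eta_i(u/\epsilon_i^2)-u/2.$$
Under $\mathbb P$, given $K$, it is Gaussian with variance $u$. Its mean is $u/2$ if $K=i$ and $-u/2$ otherwise.

Fix $u>0$ and put $s=u/\epsilon_i^2=uL^{2i+2}$. In this step we work under $\mathbb P$ on $\{K\ge i\}$, and all limits are in probability.

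The first $i$ blocks take $\exp(O(L^{2i+1}))$ values, at mutual distance at least one. Nearest-neighbor decoding of these blocks has error probability at most $\exp(O(L^{2i+1})-s/8)\to0$. A posterior sample has the same joint law with $\xi_s$ as $X$, so it also agrees with the decoder with probability tending to one. Hence $\mu_s(\mathcal A)\to1$, where $\mathcal A$ is the set of support points that agree with $X$ in the first $i$ blocks. All points of $\mathcal A$ have length at least $i$.

For a block $j>i$, put
$$\omega_{j,l}=\exp(\xi_{s,j,l}-s/2),\qquad Z_j=N_j^{-1}\sum_l\omega_{j,l}.$$
Given $X$, the $\omega_{j,l}$ are independent and have second moments at most $e^{3s}$. All but at most one have mean one. Since $e^{3s}/N_j\to0$,
$$Z_j\to1,\qquad N_j^{-2}\sum_l\omega_{j,l}^2\to0.$$
Coordinate $l$ of the posterior mean of block $j$ lies between zero and $\omega_{j,l}/(N_jZ_j)$. Since $\nu_s\le M\mu_s$, block $j$ of $D_s^*$ tends to zero in norm. The first $i$ blocks of $D_s^*-X$ also tend to zero, and all flags of $D_s^*$ are $O(1/L)$. Thus, uniformly over $x\in\mathcal A$ of length $j$,
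$$\|x-D_s^*\|^2=j-i+o(1).$$

Within $\mathcal A$, the posterior mass of length $j$ is proportional to
$$p_j\exp\big(\lambda_j(\epsilon_j^2s)\big)\prod_{l=i+1}^jZ_l.$$
For $j>i$ this tends to $p_j$, because $\epsilon_j^2s\to0$. We conclude that
$$\nu_s(K=i)-g_i(\lambda_i(u))\to0,\qquad g_i(\lambda):=\frac{\theta_ie^\lambda}{\theta_ie^\lambda+1-\theta_i}. \tag{14}$$

**Step 3: Find the stopping probability under $\mathbb Q$.**

Let $A_i$ be the event that $\lambda_j(\epsilon_j^2L^{2i+1})<0$ for all $j<i$. It is determined by time $u=1/L$ in the clock of flag $i$. Since $\epsilon_j^2L^{2i+1}\ge L$ for $j<i$, we have $\mathbb P(A_i\triangle\{K\ge i\})\to0$.

By Step 1, (14) holds on $A_i$ in $\mathbb Q$-probability, for each fixed $u>0$. For any fixed $U>0$, bounded convergence gives
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{A_i}\int_{1/L}^U\big|\nu_{u/\epsilon_i^2}(K=i)-g_i(\lambda_i(u))\big|\,du\Big]\to0. \tag{15}$$

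Flag $i$ of $D_s^*$ equals $\epsilon_i\nu_s(K=i)$. Under $\mathbb Q$, for $u\ge1/L$,
$$d\lambda_i=\big(\nu_{u/\epsilon_i^2}(K=i)-\tfrac12\big)\,du+d\widetilde B_u,$$
where $\widetilde B$ is a Brownian motion. Also $\lambda_i(1/L)\to0$ in probability. Using the same Brownian motion, solve
$$d\tilde\lambda=\big(g_i(\tilde\lambda)-\tfrac12\big)\,du+d\widetilde B_u,\qquad\tilde\lambda(1/L)=0.$$
The process $\tilde\lambda$ is independent of $A_i$. Since $g_i$ is Lipschitz, (15) and Grönwall's inequality show that $\mathbf 1_{A_i}|\lambda_i(U)-\tilde\lambda(U)|\to0$ in probability.

The equation for $\tilde\lambda$ is the innovation equation for a two-point prior with weights $\theta_i$ and $1-\theta_i$. With $t=U-1/L$, it follows that
$$\tilde\lambda(U)\sim\theta_i\,\mathcal N(t/2,t)+(1-\theta_i)\,\mathcal N(-t/2,t).$$
Hence
$$\mathbb Q(A_i\cap\{\lambda_i(U)>0\})=\theta_i\,\mathbb Q(A_i)+O(e^{-U/8})+o(1).$$

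Under $\mathbb P$, the event $A_i$ differs from $\{\hat K\ge i\}$ with probability $o(1)$. The event $\{\lambda_i(U)>0\}$ differs from $\{\hat K=i\}$ with probability at most $e^{-U/8}+o(1)$. Apply Step 1, letting first $L\to\infty$ and then $U\to\infty$. We obtain
$$\mathbb Q(\hat K=i)-\theta_i\,\mathbb Q(\hat K\ge i)\to0.$$
Induction on $i$ completes the proof. ∎

*Proof of Theorem 3.* By scaling, take $c=1$. The construction has $\operatorname{Tr}\operatorname{Cov}(X)\le\mathbb EK+L^{-2}$. By data processing, its bias is at least the KL divergence between the two laws of $\hat K$. Proposition 2 holds along every sequence of choices of minimizers, so its convergence is uniform over those choices.

First take $J=1$ and $p_1=\min\{\kappa,1\}/2$. The variance constraint holds for large $L$. The limiting generated probability $q_1=1-\theta_0$ satisfies
$$\frac{q_1}{p_1}=\frac1{2^a(1-p_1)+p_1}\le\gamma_a:=\frac2{2^a+1}<1.$$
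The limiting binary KL divergence is at least
$$p_1\log(p_1/q_1)-p_1+q_1\ge p_1(\gamma_a-1-\log\gamma_a).$$
This gives a lower bound $C_a^{-1}\min\{\kappa,1\}$ for every $\kappa>0$.

For $\kappa\ge1$, put $t=\lfloor\kappa\rfloor$ and take $K$ uniform on $\{0,\dots,2t-1\}$. The variance constraint again holds for large $L$. We have
$$\theta_i\ge\Big(\sum_{l=1}^{2t}l^{-a}\Big)^{-1}\ge(1-a)(2t)^{a-1}.$$
The event $\{\hat K\ge t\}$ has limiting probability $1/2$ under the data. Under $q$, its limiting probability is at most $\exp(-(1-a)2^{a-1}t^a)$. Therefore
$$\liminf_{L\to\infty}\operatorname{Bias}(D^*)\ge(1-a)2^{a-2}t^a-\log2.$$
This is at least $C_a^{-1}\kappa^a$ once $\kappa$ exceeds a constant depending on $a$. The first construction covers the remaining values of $\kappa$. ∎

### B.6 Proof for Theorem 4

The claim is trivial for a point mass, so assume $h>0$. Put $\sigma_j=2^{-j}\sigma_{\max}$. For each $\sigma_j>\sigma_{\min}$, consider the part of the noise range lying in $[\sigma_j/2,\sigma_j]$. Let $\Delta_j$ be its contribution to $\mathbb E\int\|D_s^*-m_s\|^2ds$. Its length in $s$ is at most $3/\sigma_j^2$. Write $h_j=h(\sigma_j)$ and $\kappa_j=\kappa(\sigma_j)$.

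Lemma 1(ii) gives $\Delta_j\le C_ah_j$. If $c(\sigma_j)>0$, regularity lets us apply Lemma 3 with $b=c$ and $b_0=\inf c\ge c(\sigma_j)/4$. This gives $\Delta_j\le C_a\min\{\kappa_j,\kappa_j^a\}$.

For the remaining bound, take $b(\sigma)^2=c(\sigma)^2+t\sigma_j^2$ with $t>0$. This scale varies by a factor of at most four on the interval, and its square is at least $t\sigma_j^2$. Lemma 1(i) and Lemma 3 give
$$\Delta_j\le\frac{6t}{1-a}+C_a(h_j/t)^a.$$
Choosing $t=h_j^{a/(1+a)}$ gives $\Delta_j\le C_ah_j^{a/(1+a)}$.

Finally, monotonicity of $\sigma^4V_{\rm DSM}$ and regularity of $c$ imply
$$h(\sigma)\ge h_j/4,\qquad\kappa(\sigma)\ge\kappa_j/16\qquad\text{for }\sigma\in[\sigma_j,2\sigma_j].$$
Thus $\Delta_j$ is at most $C_a$ times the integral in the theorem over $[\sigma_j,2\sigma_j]$. These intervals have disjoint interiors and lie in $[\sigma_{\min},2\sigma_{\max}]$. Summing and using (7) proves the theorem. ∎

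### B.7 Proof for Theorem 5

Given $Y_\sigma$, the target $T$ has mean $m$, and its variance is at most that of $X$. The first claim follows by applying Lemma 1(ii) to this conditional law and using (2).

For the second claim, let $\mathcal G_s$ be generated by $\mathcal F_s$ and the unordered batch. Put
$$T_s=\mathbb E[X\mid\mathcal G_s],\qquad\Gamma_s=\operatorname{Cov}(X\mid\mathcal G_s).$$
Conditionally on the batch, (6) gives $d\xi_s=T_s\,ds+dB'_s$ and $dT_s=\Gamma_s\,dB'_s$, for a $\mathcal G_s$-Brownian motion $B'$. Consequently
$$\mathbb E\int_{s_0}^S\|\Gamma_s\|_F^2\,ds\le\mathbb E\|X-T_{s_0}\|^2\le\kappa c^2. \tag{16}$$

**Step 1: Embed the moving target.**

Let $\phi$ be a feature map with $\langle\phi(x),\phi(z)\rangle=w_c(x-z)$. Differentiating the kernel on the diagonal gives
$$\|\phi\|=1,\qquad\|\nabla\phi[u]\|^2=\frac{2a\|u\|^2}{c^2},\qquad\|\nabla^2\phi[u,u]\|^2=\frac{12a(a+1)\|u\|^4}{c^4}.$$
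Put $\Phi_s=\mathbb E_s\phi(T_s)$ and $H_s=\operatorname{Cov}_s(\phi(T_s),T_s)$. Itô's formula and the filtering equation with correlated noise (Fujisaki et al., 1972) give
$$d\Phi_s=\tfrac12\mathbb E_s[\nabla^2\phi(T_s):\Gamma_s^2]\,ds+\big(H_s+\mathbb E_s[\nabla\phi(T_s)\Gamma_s]\big)\,dB_s.$$
As in Lemma 2, we may apply this to finitely many feature coordinates and pass to the limit in the estimates below.

**Step 2: Bound the quadratic variation.**

The drift has norm at most $\frac52\mathbb E_s\|\Gamma_s\|_F^2/c^2$, and $\|\Phi_s\|\le1$. For conditionally independent copies $T,T'$ of $T_{s_0}$ given $\mathcal F_{s_0}$,
$$1-\mathbb E\|\Phi_{s_0}\|^2=\mathbb E[1-w_c(T-T')]\le2\kappa.$$
Apply Itô's formula to $\|\Phi_s\|^2$ and use (16). This gives
$$\mathbb E\int_{s_0}^S\big\|H_s+\mathbb E_s[\nabla\phi(T_s)\Gamma_s]\big\|_{\rm HS}^2\,ds\le7\kappa.$$
The expected integral of the squared norm of the second summand is at most $2\kappa$. Hence $\mathbb E\int_{s_0}^S\|H_s\|_{\rm HS}^2\,ds\le18\kappa$.

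**Step 3: Return to the denoiser.**

Both $T_s$ and $D_n^*$ lie in the closed convex hull of the support. Every weight is therefore at least $(1+R^2/c^2)^{-a}$. Stationarity gives
$$\|D_n^*-m_s\|=\frac{\|H_s^\top\phi(D_n^*)\|}{\mathbb E_sw_c(T_s-D_n^*)}\le(1+R^2/c^2)^a\,\|H_s\|_{\rm HS}.$$
Substituting into (7) completes the proof. ∎
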